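# A Short Convergence Proof for Nonconvex Zeroth-Order Stochastic ADMM Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Gao, Pei and Huang introduced four zeroth-order stochastic ADMM methods for nonconvex problems with several nonsmooth penalties. Their function query complexity is $O(nd+dn^{1/2}\epsilon^{-1})$ for finite sums and $O(d\epsilon^{-3/2})$ online. The original analysis takes seventeen lemmas and one Lyapunov function per method. We prove all four bounds, with the original parameters, from two elementary lemmas. The proof sums the one-step inequality for the augmented Lagrangian twice. The first sum replaces the Lyapunov functions, and the second replaces their lower bounds. Two points in the original statements need correction: full column rank of the constraint matrix does not suffice without a range condition, and the index of the selected iterate must be shifted. We give a counterexample for each and prove the corrected statements.

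## 1 Introduction

Zeroth-order methods optimize a loss using only its values. Combined with the alternating direction method of multipliers (ADMM), they apply to black-box problems with structured penalties:

$$
\min_{x\in\mathbb R^d,\ y_1,\dots,y_m\in\mathbb R^p}\ f(x)+\sum_{j=1}^m\psi_j(y_j)\qquad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c. \tag{1}
$$

Here each $\psi_j$ is convex, and $f$ is smooth and possibly nonconvex. Either $f=\frac1n\sum_{i=1}^nf_i$ (finite-sum) or $f=\mathbb E_\xi f(\cdot\,;\xi)$ (online).

Huang, Gao, Pei and Huang [1] proposed two methods for each setting, called ZO-SPIDER-ADMM and ZOO-ADMM+. Their main result [1, Theorems 1–4] bounds the mean squared stationarity residual after $K$ iterations by $O(1/K)$ plus smoothing and sampling errors.

Two obstacles make such proofs long. First, the dual step and the gradient error depend on earlier primal steps, so correction terms are added to the augmented Lagrangian to form a Lyapunov function. Second, that function contains the multiplier and must be bounded from below. Table 1 shows how the closest analyses handle these points.

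**Table 1.** Ingredients of convergence proofs for nonconvex proximal ADMM.

| Reference | Oracle | Terms added to the augmented Lagrangian | Lower bound |
|---|---|---|---|
| [2] | exact subproblems | two | by contradiction |
| [3] | stochastic first-order | four | separate lemma |
| [4] | stochastic first-order | three | assumed |
| [1] | stochastic zeroth-order | two, for each of four methods | by a formula for the multiplier |
| This paper | stochastic zeroth-order | none | not needed |

The **main contributions** are as follows.

1. We give one self-contained proof for all four methods. It compares norms of whole sequences, in which a delay costs nothing, and then sums over the horizon, which makes the multiplier term telescope. It uses neither a smoothed objective nor any quoted lemma.
2. The proof keeps the batch sizes, step size and penalty of [1]. It also covers matrices $A$ of full row rank, which [1] allows but does not analyze.
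3. We show that two points in the statements of [1] are false as printed, and we prove corrected versions. The rates and query complexities are unchanged.

**Notations.**

- $y=(y_1,\dots,y_m)$, $B=[B_1,\dots,B_m]$ and $\psi(y)=\sum_j\psi_j(y_j)$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_Q^2=z^TQz$.
- $\sigma_A$ is the smallest positive eigenvalue of $A^TA$, and $P$ is the orthogonal projector onto $\operatorname{Im}A^T$.
- $\Delta a_k=a_{k+1}-a_k$ for any sequence $(a_k)$.
- $\|z\|_{\mathbb E}=(\mathbb E\|z\|^2)^{1/2}$ and $[\![a]\!]_N=\big(\sum_{k=0}^{N-1}\mathbb E\|a_k\|^2\big)^{1/2}$. Both are Hilbert space norms.

## 2 Related Work

This section records where the ingredients of the proof come from.

### 2.1 ADMM Methods

The one-step inequality for the augmented Lagrangian and the control of dual steps by primal steps are standard [5], [6], [7]. Lemma 2 is the version used in [1], with a shorter derivation. Our range condition and the use of a fictitious iterate before the first step appear in Gonçalves, Melo and Monteiro [2].

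The closest precedent for our second summation is [2, Lemma 3.8]. That lemma uses inequality (13) below to show, by contradiction, that a decreasing potential is nonnegative. Monotonicity fails here because every iteration adds an error, so we use the inequality on a finite window instead. Comparing norms of entire sequences is familiar from small-gain arguments such as [8].

Cycling of nonconvex ADMM with an injective linear map was observed by Li and Pong [6]. Counterexamples built from modes of a linear iteration appear in [9], [10]. Ours is tailored to the assumptions and parameters of [1]. Without a range condition, Lin et al. [11] prove convergence of deterministic ADMM under subtransversality and a sufficiently large penalty.

### 2.2 Zeroth-Order Methods

The recursive estimator and its martingale error bound come from SARAH [12] and SPIDER [13]. SpiderBoost [14] sums that bound over an epoch. Ji et al. [15] developed the zeroth-order estimates quoted in [1]. Lemma 1 combines the martingale argument with the usual Taylor expansion of a difference quotient, used for example in [16].

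## 3 Zeroth-Order ADMMs

This section recalls the four algorithms of [1] in a common form.

### 3.1 Preliminary

In the finite-sum setting, let $\xi$ be uniform on $\{1,\dots,n\}$ and write $f(\cdot\,;i)=f_i$. The coordinate estimator (CooGE) and the uniform estimator (UniGE) are

$$
\hat\nabla_{\rm coo}f(x;\xi)=\sum_{j=1}^d\frac{f(x+\mu e_j;\xi)-f(x-\mu e_j;\xi)}{2\mu}\,e_j,\qquad
\hat\nabla_{\rm uni}f(x;\xi)=d\,\frac{f(x+\nu u;\xi)-f(x;\xi)}{\nu}\,u .
$$

Here $e_j$ is the $j$th basis vector, and $u$ is uniform on the unit sphere and independent of $\xi$.

Fix $\rho,\eta>0$ and positive definite matrices $G,H_1,\dots,H_m$. Put $M=G/\eta$, $H=\operatorname{diag}(H_1,\dots,H_m)$ and

$$
\mathcal L_\rho(x,y,\lambda)=f(x)+\psi(y)-\langle\lambda,Ax+By-c\rangle+\tfrac\rho2\|Ax+By-c\|^2 .
$$

Every method starts from a fixed point $(x_0,y^0,\lambda_0)$. Given a gradient estimate $v_k$, it computes

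$$
\begin{aligned}
y_j^{k+1}&=\arg\min_{y_j}\ \mathcal L_\rho\big(x_k,(y^{k+1}_{<j},y_j,y^k_{>j}),\lambda_k\big)+\tfrac12\|y_j-y_j^k\|_{H_j}^2\qquad(j=1,\dots,m),\\
x_{k+1}&=\arg\min_x\ \langle v_k-A^T\lambda_k,x\rangle+\tfrac12\|x-x_k\|_M^2+\tfrac\rho2\|Ax+By^{k+1}-c\|^2,\\
\lambda_{k+1}&=\lambda_k-\rho\,r_{k+1},\qquad\text{where } r_k=Ax_k+By^k-c .
\end{aligned}
$$

The output is iterate $\zeta$, where $\zeta$ is independent of the run and uniform on $\{0,\dots,K-1\}$.

### 3.2 ZO-SPIDER-ADMM Algorithms

Fix an epoch length $q\ge1$. If $q$ divides $k$, the estimate is refreshed: $v_k=\frac1n\sum_i\hat\nabla_{\rm coo}f_i(x_k)$. Otherwise,

$$
v_k=v_{k-1}+\frac1b\sum_{s=1}^b\big(g_s(x_k)-g_s(x_{k-1})\big).
$$

The $g_s$ are fresh independent copies of a random map $g$, and each copy uses the same $\xi$ and $u$ at both points.

- **Algorithm 1** takes $g=\hat\nabla_{\rm coo}f(\cdot\,;\xi)$ and $b=q$.
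- **Algorithm 2** takes $g=\hat\nabla_{\rm uni}f(\cdot\,;\xi)$ and $b=dq$.

### 3.3 ZOO-ADMM+ Algorithms

**Algorithms 3 and 4** are the online versions of Algorithms 1 and 2, respectively. The only change is that a refresh averages $\hat\nabla_{\rm coo}f(x_k;\xi)$ over $b_1$ fresh independent samples.

## 4 Theoretical Analysis

We state the stationarity measure and the assumptions, and then the theorem. The proofs are in the appendix.

**Definition 1.** Let

$$
R_k^2=\|\nabla f(x_k)-A^T\lambda_k\|^2+\sum_{j=1}^m\operatorname{dist}\big(B_j^T\lambda_k,\partial\psi_j(y_j^k)\big)^2+\|r_k\|^2 .
$$

This is the quantity $\operatorname{dist}(0,\partial\mathcal L)^2$ of [1]. Iterate $k$ is *$\epsilon$-stationary* if $\mathbb ER_k^2\le\epsilon$.

With $k_0=q\lfloor k/q\rfloor$ and $x_{-1}=x_0$, we also use the following quantity from [1]:

$$
\theta_k=\mathbb E\Big[\|\Delta x_k\|^2+\|\Delta x_{k-1}\|^2+\frac1q\sum_{i=k_0}^k\|\Delta x_i\|^2+\|\Delta y^k\|^2\Big].
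$$

**Assumption 1.** Every $f(\cdot\,;\xi)$ has an $L$-Lipschitz gradient, where $L>0$.

**Assumption 2.** Every $\psi_j:\mathbb R^p\to\mathbb R$ is convex.

**Assumption 3.** $F^*=\inf f+\inf\psi$ is finite.

**Assumption 4.** $A\ne0$, and $\operatorname{Im}A$ contains $c$ and $\operatorname{Im}B$.

**Assumption 5.** In the online setting, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Only Assumption 4 differs from [1], which asks that $A$ have full row or column rank.

- *Full row rank* implies Assumption 4. The constant $\sigma^A_{\min}$ of [1] must then be read as $\sigma_A$, since $A^TA$ may be singular.
- For *full column rank*, $\sigma^A_{\min}=\sigma_A$. The proof in [1] recovers $\lambda_k$ from $A^T\lambda_k$ by a pseudoinverse, which is valid only if $\lambda_k\in\operatorname{Im}A$. Proposition 1 shows that this gap cannot be closed in general.

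We use the inclusions in Assumption 4 only to obtain $\Delta\lambda_k\in\operatorname{Im}A$. Our proof therefore also applies whenever the pseudoinverse formula of [1] is valid.

### 4.1 Convergence Analysis of the Four Algorithms

Set $\nu=0$ for Algorithms 1 and 3, and $\sigma/\sqrt{b_1}=0$ for Algorithms 1 and 2. Define

$$
\delta=\tfrac52L(\sqrt d\,\mu+d\nu)+\frac{\sigma}{\sqrt{b_1}},\qquad
\Gamma=\mathcal L_\rho(x_0,y^0,\lambda_0)-F^*+\frac{\|\lambda_0\|^2}{2\rho}\ \ge0 .
$$

The letter $C$ denotes constants that depend only on $L,\rho,m,\sigma_A$ and the norms of $M,A,B,H,H^{-1}$.

**Theorem 1.** *Let Assumptions 1–5 hold, and run any of Algorithms 1–4 with*

$$
M\succeq4LI,\qquad\rho\,\sigma_A>4\|M\|. \tag{2}
$$

*Then, for every $K\ge1$,*

$$
\mathbb ER_\zeta^2\ \le\ \frac1K\sum_{k=0}^{K}\mathbb ER_k^2\ \le\ C\Big(\frac{\Gamma+R_0^2}{K}+\delta^2\Big). \tag{3}
$$

*If $K\ge2$ and $\hat k$ minimizes $\theta_{k-1}+\theta_k$ over $1\le k<K$, the same upper bound holds for $\mathbb ER_{\hat k+1}^2$.*

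**Remark 1.** The parameters of [1] are $\eta=\alpha\sigma_{\min}(G)/(4L)$ and $\rho=2\sqrt{237}\,\kappa_GL/(\sigma_A\alpha)$. Here $0<\alpha\le1$, and $\kappa_G$ is the condition number of $G$. They give $M\succeq(4L/\alpha)I$ and $4\|M\|=16\kappa_GL/\alpha$, so (2) holds because $2\sqrt{237}>16$. Since $\delta^2=O(d\mu^2+d^2\nu^2+1/b_1)$, with the terms set to zero above omitted, (3) gives the four bounds of [1, Theorems 1–4].

**Remark 2.** Take $\mu=1/\sqrt{dK}$ and, where they occur, $\nu=1/(d\sqrt K)$ and $b_1=K$. Then $\delta^2=O(1/K)$, so $K=O(1/\epsilon)$ iterations suffice. A refresh costs $2dn$ or $2db_1$ queries, and any other iteration costs $4dq$.

- For **finite sums**, $q=\lceil\sqrt n\,\rceil$ gives at most $2dn\lceil K/q\rceil+4dqK=O(nd+dn^{1/2}\epsilon^{-1})$ queries.
- **Online**, $q=\lceil\sqrt K\,\rceil$ gives at most $2dK\lceil K/q\rceil+4dqK=O(d\epsilon^{-3/2})$ queries.

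### 4.2 Analysis of the Original Statements

The next two results explain the differences between Theorem 1 and [1]. Both use the parameters of Remark 1, and neither is needed to prove the theorem.

**Proposition 1.** *There is a feasible instance satisfying Assumptions 1, 2, 3 and 5, with $m=1$ and $A$ of full column rank, on which all four algorithms follow one periodic orbit with $\inf_kR_k>0$. The orbit is the same for all $q$, all $b_1$ and all $\mu,\nu\le1$.*

The theorems of [1] also assert that iterate $k^*=\arg\min_k\theta_k$ is $\epsilon$-stationary. However, their proofs relate $\theta_k$ to iterate $k+1$.

**Proposition 2.** *There is an instance satisfying Assumptions 1–5, with $A=1$, and a bounded set of starting points with the following property. For every $K\ge2$, one of these starting points gives $k^*=1$ and $R_1\ge1$, for all $\mu,\nu\le1$.*

## 5 Conclusions

The convergence bounds for ZO-SPIDER-ADMM and ZOO-ADMM+ follow from one estimator bound, the one-step ADMM inequalities and two summations. The proof of (3) uses the estimator only through inequality (5). It therefore applies to any square-integrable estimator that satisfies (5).

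## References

[1] F. Huang, S. Gao, J. Pei and H. Huang, "Nonconvex zeroth-order stochastic ADMM methods with lower function query complexity," arXiv:1907.13463.

[2] M. L. N. Gonçalves, J. G. Melo and R. D. C. Monteiro, "Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems," arXiv:1702.01850.

[3] F. Bian, J. Liang and X. Zhang, "A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization," arXiv:2012.07401.

[4] Y. Zeng, J. Bai, S. Wang and Z. Wang, "A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization," arXiv:2403.02015.

[5] M. Hong, Z.-Q. Luo and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," arXiv:1410.1390.

[6] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," arXiv:1407.0753.

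[7] Y. Wang, W. Yin and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," arXiv:1511.06324.

[8] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[9] C. Chen, B. He, Y. Ye and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, 2016.

[10] K. Xu and X. Wang, "AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block," arXiv:2608.14396.

[11] H. Lin, J. Yang, S. Chen and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172.

[12] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

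[13] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[14] Z. Wang, K. Ji, Y. Zhou, Y. Liang and V. Tarokh, "SpiderBoost and momentum: Faster stochastic variance reduction algorithms," *NeurIPS*, 2019.

[15] K. Ji, Z. Wang, Y. Zhou and Y. Liang, "Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization," arXiv:1910.12166.

[16] S. Zhang and Y. Tang, "ZIVR: An incremental variance reduction technique for zeroth-order composite problems," arXiv:2601.05056.

## Appendix A: Supplementary Materials

Write $\mathcal L_k=\mathcal L_\rho(x_k,y^k,\lambda_k)$ and $w_k=v_k-\nabla f(x_k)$. Set $v_{-1}=A^T\lambda_0$ and recall that $x_{-1}=x_0$, so that $\Delta x_{-1}=0$ and $\|w_{-1}\|\le R_0$. The gradient of $f$ is $L$-Lipschitz, being an average of such gradients.

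**Lemma 1.** *For all four algorithms, all $k\ge0$ and all $N\ge1$,*

$$
\|w_k\|_{\mathbb E}\le L\Big(\frac1q\sum_{i=k_0}^{k-1}\mathbb E\|\Delta x_i\|^2\Big)^{1/2}+\delta, \tag{4}
$$

$$
[\![w]\!]_N\le L\,[\![\Delta x]\!]_N+\sqrt N\,\delta. \tag{5}
$$

*Proof.* Let $\beta=\frac L2(\sqrt d\,\mu+d\nu)$. Every $L$-smooth $h$ satisfies $|h(x+z)-h(x)-\langle\nabla h(x),z\rangle|\le\frac L2\|z\|^2$. Applying this to the difference quotients gives

$$
\|g(x)-U\nabla f(x;\xi)\|\le\beta,
$$

where $U=I$ for CooGE and $U=d\,uu^T$ for UniGE. In both cases $U$ is independent of $\xi$, with $\mathbb EU=I$ and $\mathbb EU^2=(b/q)I$. Hence the bias $a(x)=\mathbb Eg(x)-\nabla f(x)$ has norm at most $\beta$. The CooGE bound and Assumption 5 also give $\|w_{k_0}\|_{\mathbb E}\le\beta+\sigma/\sqrt{b_1}$.

For $k_0\le i<k$, let $Z_i$ be $\Delta v_i$ minus its conditional mean given the draws of iterations $0,\dots,i$. Those draws determine $x_i$ and $x_{i+1}$, so

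$$
w_k=w_{k_0}+a(x_k)-a(x_{k_0})+\sum_{i=k_0}^{k-1}Z_i .
$$

Conditionally, $Z_i$ is a centered average of $b\ge q$ independent copies of $g(x_{i+1})-g(x_i)$. Therefore

$$
\|Z_i\|_{\mathbb E}\le\frac{\sqrt{b/q}\,L\|\Delta x_i\|_{\mathbb E}+2\beta}{\sqrt b}\le\frac{L\|\Delta x_i\|_{\mathbb E}+2\beta}{\sqrt q}.
$$

The $Z_i$ are martingale differences, hence orthogonal, and there are fewer than $q$ of them. Thus $\|\sum_iZ_i\|_{\mathbb E}$ is at most the first term on the right of (4) plus $2\beta$. This proves (4), because $\delta=5\beta+\sigma/\sqrt{b_1}$.

Now take the $\ell_2$ norm of (4) over $0\le k<N$. Each $i$ occurs in fewer than $q$ of the inner sums, which gives (5). ∎

All iterates are square integrable, by induction. Indeed, (4) controls $v_k$ in terms of $x_0,\dots,x_k$, and strong convexity of the subproblems makes the next iterate a Lipschitz function of $(x_k,y^k,\lambda_k,v_k)$.

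**Lemma 2.** *For every $k\ge0$,*

$$
\mathcal L_{k+1}-\mathcal L_k\le-\tfrac12\|\Delta y^k\|_H^2-\|\Delta x_k\|_M^2-\tfrac\rho2\|A\Delta x_k\|^2+\tfrac L2\|\Delta x_k\|^2-\langle w_k,\Delta x_k\rangle+\tfrac1\rho\|\Delta\lambda_k\|^2, \tag{6}
$$

$$
\sqrt{\sigma_A}\,\|\Delta\lambda_k\|\le L\|\Delta x_{k-1}\|+\|w_k\|+\|w_{k-1}\|+\|PM\Delta x_k\|+\|PM\Delta x_{k-1}\|, \tag{7}
$$

$$
R_{k+1}\le C\big(\|\Delta x_k\|+\|\Delta x_{k-1}\|+\|\Delta y^k\|+\|w_k\|+\|w_{k-1}\|\big). \tag{8}
$$

*Proof.* Substituting the dual update into the optimality conditions of the subproblems gives

$$
A^T\lambda_{k+1}=\nabla f(x_k)+w_k+M\Delta x_k, \tag{9}
$$

$$
B_j^T\lambda_{k+1}+\rho B_j^T\Big(A\Delta x_k+\sum_{i>j}B_i\Delta y_i^k\Big)-H_j\Delta y_j^k\in\partial\psi_j(y_j^{k+1}). \tag{10}
$$

By our convention, (9) also holds for $k=-1$.

Comparing each $y_j^{k+1}$ with $y_j^k$ in its subproblem shows that the $y$-steps lower $\mathcal L_\rho$ by at least $\frac12\|\Delta y^k\|_H^2$. The $x$-step moves the constraint residual from $r_{k+1}-A\Delta x_k$ to $r_{k+1}$, so it changes $\mathcal L_\rho$ by exactly

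$$
f(x_{k+1})-f(x_k)-\langle A^T\lambda_{k+1},\Delta x_k\rangle-\tfrac\rho2\|A\Delta x_k\|^2 .
$$

The dual step adds $\|\Delta\lambda_k\|^2/\rho$. Smoothness of $f$ and (9) now give (6).

By Assumption 4, $\Delta\lambda_k=-\rho r_{k+1}\in\operatorname{Im}A$. Hence $\sqrt{\sigma_A}\|\Delta\lambda_k\|\le\|A^T\Delta\lambda_k\|=\|PA^T\Delta\lambda_k\|$. Subtracting two consecutive instances of (9) gives (7).

Finally, the three parts of $R_{k+1}$ are bounded using (9), (10) and (7), respectively. This gives (8). ∎

### A.1 Convergence Analysis of the Four Algorithms

*Proof of Theorem 1.* Fix a horizon $N\ge1$ and write $[\![\cdot]\!]$ for $[\![\cdot]\!]_N$. By (2),

$$
M_0:=M-4LI\succeq0,\qquad\tau:=\sqrt{4\|M\|/(\rho\sigma_A)}<1,\qquad\rho\sigma_A>16L .
$$

Put

$$
X_1=[\![\Delta x]\!],\qquad X_2=[\![M_0^{1/2}\Delta x]\!],\qquad X_3=[\![A\Delta x]\!],
$$

$$
D^2=\tfrac52LX_1^2+X_2^2+\tfrac\rho2X_3^2,\qquad T=R_0+2\sqrt N\,\delta .
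$$

**Step 1: the dual steps.** Delaying a sequence $(a_k)$ by one index increases its norm by at most $\|a_{-1}\|$. So (7) and (5) give

$$
\sqrt{\sigma_A}\,[\![\Delta\lambda]\!]\le3LX_1+2[\![PM\Delta x]\!]+T .
$$

Since $PM=PM_0+4LP$ and $\sqrt{\sigma_A}\|Pz\|\le\|Az\|$, we have $[\![PM\Delta x]\!]\le\|M_0\|^{1/2}X_2+4LX_3/\sqrt{\sigma_A}$. By Cauchy–Schwarz,

$$
\Big(3LX_1+2\|M_0\|^{1/2}X_2+\frac{8L}{\sqrt{\sigma_A}}X_3\Big)^2\le\Big(\frac{18}5L+4\|M_0\|+\frac{128L^2}{\rho\sigma_A}\Big)D^2\le4\|M\|D^2 .
$$

The last inequality uses $128L^2/(\rho\sigma_A)<8L$ and $\|M_0\|=\|M\|-4L$. Therefore

$$
\frac1\rho[\![\Delta\lambda]\!]^2\le\Big(\tau D+\frac{T}{4\sqrt L}\Big)^2\le\tau D^2+\frac{T^2}{16(1-\tau)L}. \tag{11}
$$

**Step 2: sum over the iterations.** Sum (6) over $0\le k<N$ and take expectations. By Cauchy–Schwarz and (5), the terms containing $w_k$ contribute at most $LX_1^2+\sqrt N\delta X_1$. Thus

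$$
D^2+\tfrac12[\![H^{1/2}\Delta y]\!]^2\le\mathcal L_0-\mathbb E\mathcal L_N+\sqrt N\delta X_1+\tfrac1\rho[\![\Delta\lambda]\!]^2 .
$$

By Young's inequality,

$$
\sqrt N\delta X_1\le\frac{TD}{\sqrt{10L}}\le\frac{1-\tau}2D^2+\frac{T^2}{20(1-\tau)L}.
$$

Combining these with (11) and $T^2\le8(R_0^2+N\delta^2)$ yields

$$
S_N:=\frac{1-\tau}2D^2+\frac12[\![H^{1/2}\Delta y]\!]^2\le\mathcal L_0-\mathbb E\mathcal L_N+\frac{R_0^2+N\delta^2}{(1-\tau)L}. \tag{12}
$$

**Step 3: sum over the horizon.** Since $\rho r_N=\lambda_{N-1}-\lambda_N$,

$$
\mathcal L_N\ge F^*+\frac1\rho\langle\lambda_N,\lambda_N-\lambda_{N-1}\rangle\ge F^*+\frac{\|\lambda_N\|^2-\|\lambda_{N-1}\|^2}{2\rho}. \tag{13}
$$

Together with (6), this also shows that $\mathcal L_N$ is integrable.

For the analysis only, continue the run to iteration $2K$ with the same parameters. Insert (13) into (12) and sum over $N=1,\dots,2K$. The multiplier terms telescope to at most $\|\lambda_0\|^2/(2\rho)$. The sequence $S_N$ is nonnegative and nondecreasing, so

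$$
S_K\le\frac1K\sum_{N=1}^{2K}S_N\le2\Gamma+\frac{2R_0^2+4K\delta^2}{(1-\tau)L}.
$$

Hence

$$
[\![\Delta x]\!]_K^2+[\![\Delta y]\!]_K^2\le C(\Gamma+R_0^2+K\delta^2). \tag{14}
$$

By (5), $[\![w]\!]_K^2$ obeys the same bound. Squaring (8) and summing over $0\le k<K$ proves (3).

For the last assertion, (8) and (4) give $\mathbb ER_{k+1}^2\le C(\theta_{k-1}+\theta_k+\delta^2)$ for $k\ge1$. Moreover,

$$
\theta_{\hat k-1}+\theta_{\hat k}\le\frac2{K-1}\sum_{k=0}^{K-1}\theta_k\le\frac4K\big(3[\![\Delta x]\!]_K^2+[\![\Delta y]\!]_K^2\big).
$$

Applying (14) completes the proof. ∎

### A.2 Analysis of the Original Statements

*Proof of Proposition 1.* Take $d=p=m=n=1$, with $\xi$ constant in the online setting. Let $\psi=0$, $c=0$, $A=(1,0)^T$ and $B=(-1,s)^T$, where $s$ is chosen below. With $G=\alpha=1$ and $L=1/(2\sqrt{237})$, the parameters of Remark 1 are $\rho=1$ and $M=4L$. Let

$$
f(x)=\begin{cases}-\frac L2x^2,&|x|\le2,\\[2pt] \frac L2(|x|-4)^2-4L,&|x|>2.\end{cases}
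$$

This function is $L$-smooth and bounded below.

Suppose that $\mu,\nu\le1$ and that the $x$-iterates stay in $[-1,1]$. Then all four algorithms have $v_k=-Lx_k$: central differences are exact on quadratics, and the UniGE remainder cancels between the two points. By (9), (10) and the dual update, the iteration is equivalent to

$$
\lambda^{(1)}_{k+1}=-Lx_k+4L\Delta x_k,\qquad
s\lambda^{(2)}_{k+1}-\lambda^{(1)}_{k+1}=\Delta x_k+H\Delta y^k,\qquad
\Delta\lambda_k=(y^{k+1}-x_{k+1},\,-sy^{k+1}).
$$

For a small complex $z\ne0$, put $\ell=L(5z-1)$ and $Y=1+z\ell$. Substitution shows that

$$
(x_k,\,y^k,\,\lambda_k^{(1)},\,\lambda_k^{(2)})=(1-z)^{-k}\,(1,\ Y,\ \ell,\ -sY/z) \tag{15}
$$

solves these linear equations provided that

$$
Hz+\frac{s^2}z=W(z):=-\frac{z+\ell}{Y}. \tag{16}
$$

Note that $W(z)\to L$ as $z\to0$.

Take $z=1-e^{-i\phi}$ with $\phi=2\pi/J$ for a large integer $J$. Since $1/z=\frac12-\frac i2\cot\frac\phi2$, equation (16) is solved by

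$$
H=\frac{\operatorname{Re}W+\tan\frac\phi2\,\operatorname{Im}W}{2(1-\cos\phi)},\qquad s^2=\operatorname{Re}W-\tan\tfrac\phi2\,\operatorname{Im}W .
$$

For large $J$ we have $H\ge1$ and $s^2>0$. The real part of (15) is then a $J$-periodic run of each algorithm, with $x_k=\cos k\phi$.

The matrix $[A,B]$ is invertible and $f'(0)=0$, so $R_k=0$ only at the origin. The origin is a fixed point of the iteration, and a nonconstant periodic orbit never visits it. Hence $\inf_kR_k>0$. ∎

*Proof of Proposition 2.* In the preceding example, set $s=0$ and delete the second constraint row, so that $A=1$ and $B_1=-1$. Fix a small real $z\in(0,1)$ and put $H_1=W(z)/z>0$. Add a second block with $B_2=0$, $\psi_2=|\cdot|$ and $H_2=1$, and take $q=1$.

For $0<t<1$, start from $(x_0,y_1^0,\lambda_0)=t(1,Y,\ell)$ and $y_2^0=1+t^2$. Given $K$, take $t$ small enough that $t(1-z)^{-K-1}\le1$. Then $(x_k,y_1^k,\lambda_k)=t(1-z)^{-k}(1,Y,\ell)$ for $k\le K+1$. Soft thresholding gives $y_2^1=t^2$ and $y_2^k=0$ for $k\ge2$.

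Consequently, for some $a>0$ independent of $t$,

$$
\theta_0\ge1,\qquad\theta_1=at^2(1-z)^{-2}+t^4,\qquad\theta_k=at^2(1-z)^{-2k}\quad(2\le k\le K).
$$

For small $t$, the unique minimizer is $k^*=1$. But $\partial\psi_2(y_2^1)=\{1\}$ and $B_2=0$, so $R_1\ge1$. ∎
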